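# Beyond the Intrinsic Dimension: Structural Sparsity Identifies Deterministically Dependent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for nonlinear independent component analysis (ICA), including its extensions to dependent sources, generally let the sources vary freely in an open set. The number of sources then equals the intrinsic dimension of the data. We show that this restriction is unnecessary. Let $n$ sources be confined to a $k$-dimensional manifold, and let each observed variable depend on $d$ of them. For almost every smooth mixing function, all $n$ sources are identifiable without auxiliary variables already when $k=d+1$, however large $n$ is. This threshold is sharp. The dependence only has to satisfy a separation condition, which is generic from dimension $d+1$ on.

The structural conditions are necessary and sufficient for recovery from every open piece of the data: *Structural Sparsity* must hold, and every set of sources must have more children than members. In particular, $n+1$ observed variables can suffice. With more observed variables, the usual $\ell_0$ Jacobian penalty succeeds for all separated dependences at once. Under a connectedness condition, the data also determine the mixing function on an $n$-dimensional open set.

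## 1 Introduction

Nonlinear ICA asks for the latent sources $s$ behind observations $x=f(s)$. Independence alone does not determine them (Hyvärinen and Pajunen, 1999). The best-known remedies add an auxiliary variable (Hyvärinen et al., 2019) or restrict the form of $f$ (Taleb and Jutten, 1999).

Zheng et al. (2022) instead proposed *Structural Sparsity*, a condition on which sources influence which observed variables. Zheng and Zhang (2023) extended it to undercomplete models, which have more observed variables than sources. They also allowed some sources to be dependent, provided that these change with an auxiliary variable. Other work drops independence altogether, using sparsity (Matthes et al., 2025; Zheng et al., 2026a) or limited interactions between sources (Lachapelle et al., 2023; Brady et al., 2025).

All these results require the support of the sources to have nonempty interior. This excludes the strongest form of dependence. The joint angles of a walking animal, for example, may be driven by a few degrees of freedom, although each joint has its own effect on the measurements. The data then have dimension far below $n$. The usual proofs cannot start, since they rely on an invertible $n\times n$ matrix relating the true and estimated Jacobians. Related approaches use observed variables that each reveal a single source (Moran et al., 2022), or masked sources under linear or piecewise linear mixing (Xu et al., 2024).

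A second difficulty concerns the assumptions. Theorem 3.1 of Zheng and Zhang (2023) excludes cancellations through a hypothesis that involves the *estimated* Jacobian, as do Zheng et al. (2026a). The sparsity gap of Matthes et al. (2025) avoids this, but needs an open latent support.

We address both difficulties. Deterministically dependent sources are identifiable under two conditions on the structure (Thm. 3.1). Neither condition can be dropped, and the dimension $d+1$ cannot be lowered (Thm. 3.2, Prop. 3.3). With enough observed variables, the $\ell_0$ criterion of Zheng and Zhang works without any hypothesis on cancellations (Thm. 4.1). The learned decoder is then also correct away from the data (Thm. 4.2). To our knowledge, these are the first guarantees for nonparametric mixing without anchor variables that identify arbitrarily many sources at a fixed intrinsic dimension.

## 2 Preliminaries

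Throughout, smooth means $C^\infty$ and $[n]=\{1,\dots,n\}$, with $n\ge2$. The data are generated by

$$s=g(z)\in\mathbb R^n,\qquad x=f(s)\in\mathbb R^m. \tag{1}$$

Here $z$ has any law with full support on an open set $\mathcal Z\subseteq\mathbb R^k$, and $g$ is smooth and unknown. The usual setting is $k=n$ and $g=\mathrm{id}$. The mixing function has the form

$$f_i(s)=\sum_{A\in\mathcal A_i}f_{i,A}(s_A), \tag{2}$$

where $\mathcal A_i$ is a nonempty family of subsets of $[n]$, each of size $d_i\ge1$. Put $d=\max_i d_i$ and $\mathcal A=\bigcup_i\mathcal A_i$.

The *parents* of $x_i$ form the set $\mathcal F_i=\bigcup_{A\in\mathcal A_i}A$, which is row $i$ of the Jacobian support $\mathcal F$. We call $x_i$ a *child* of each of its parents, and assume that every source has a child. The model is *single-term* if $\mathcal A_i=\{\mathcal F_i\}$ for all $i$. Each $x_i$ is then an unrestricted function of its parents, as in Zheng and Zhang (2023). Several terms per row allow dense Jacobians as well.

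**Definition 2.1.** A statement holds for *almost every $f$* if it has probability one whenever the $f_{i,A}$ are independent random smooth functions on $\mathbb R^A$ with the following property. Any finitely many distinct partial derivatives at a point have a joint density, bounded locally uniformly in the point.

For example, one may add to any fixed smooth terms independent Gaussian processes with squared-exponential kernels and arbitrarily small variance.

**Definition 2.2.** An *estimated model* consists of a smooth map $\hat s=\hat g(z)\in\mathbb R^{\hat n}$ and a smooth decoder $\hat f$, defined near $\hat g(\mathcal Z)$, such that $\hat f\circ\hat g=f\circ g$. Row $i$ has *order* at most $e$ if $\hat f_i$ is a sum of smooth functions of at most $e$ coordinates each. The Jacobian support of $\hat f$ is $\hat{\mathcal F}$.

Every smooth autoencoder with zero reconstruction error gives an estimated model. So does every generative model that matches the law of $x$ and whose decoder is an embedding: $\hat g=\hat f^{-1}\circ f\circ g$ is then defined on a dense open subset of $\mathcal Z$.

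**Definition 2.3.** An estimated model *recovers* $s_I$ if, near each point of a dense open subset of $\mathcal Z$, some $|I|$ estimated sources are the image of $s_I$ under a diffeomorphism.

Recovering every source is the local form of identifiability up to a permutation and element-wise invertible transformations. Thm. 4.2 gives the global form.

Some condition on $g$ is needed, since two sources could otherwise be copies of each other. Regard the sources as functions on $\mathcal Z$, and write

$$N_A=\operatorname{span}\{ds_j:j\in A\},\qquad \hat N_B=\operatorname{span}\{d\hat s_a:a\in B\}.$$

**Definition 2.4.** The map $g$ is *$d$-separated* if the following hold for all $A,B\subseteq[n]$ of size at most $d$:

- (a) $\dim N_A=|A|$ everywhere.
- (b) If a smooth function $w$ satisfies $dw\in N_A\cap N_B$ throughout an open set, then $dw\in N_{A\cap B}$ there.

Condition (b) says that two small groups of sources have no function in common beyond functions of their shared members. It is a smooth analogue of measurable separability (Florens et al., 1990). Separation holds whenever every set of at most $2d$ sources has linearly independent differentials, and hence in the usual setting. Taking $w=s_j$ shows that, for sets of size at most $d$,

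$$N_A\subseteq N_B\text{ on a nonempty open set}\quad\Longrightarrow\quad A\subseteq B. \tag{3}$$

## 3 Identifiability with deterministic dependence

Let $I_j$ be the intersection of all members of $\mathcal A$ that contain $j$.

**Theorem 3.1.** *Let $g$ be $d$-separated, and let no member of $\mathcal A$ strictly contain another. Assume:*

*i. (Hereditary Undercompleteness) Every nonempty set $U$ of sources has at least $|U|+1$ children.*

*ii. (Structural Sparsity) $I_j=\{j\}$ for every $j$.*

*Then, for almost every $f$, every estimated model with $\hat n\le n$ and row orders at most $d_1,\dots,d_m$ has $\hat n=n$ and recovers every source. Under Assumption i alone, it has $\hat n=n$ and recovers every block $s_{I_j}$.*

The proof is in Appx. A.2. The non-containment hypothesis is automatic when all $d_i$ are equal. For single-term models, Assumption ii is exactly the condition of Zheng and Zhang (2023). The last sentence covers partial sparsity: each source satisfying that condition is recovered, even if others violate it.

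The estimator is told how many sources may enter a term, but not which ones. Its sources need not be separated, and its decoder need not be generic or injective. The theorem also applies to any subset of the observed variables that meets its assumptions, whatever the remaining ones are.

The idea is that every infinitesimal change of a generic $f$ can be followed, at the level of Taylor series, by a change of the estimated model. Undercompleteness supplies a combination of rows in which the change of $\hat s$ cancels. What remains expresses a freely chosen function of $s_A$ through functions of the groups $\hat s_B$. This is possible only if one such group determines $s_A$.

The ingredients have classical precedents. We produce the infinitesimal change with a field derivation, in the spirit of Ax (1971). Redundant rows play the role that redundant edges and stresses play in generic global rigidity (Hendrickson, 1992; Connelly, 2005). Unknown functions are eliminated by Abel's method (see Pereira and Pirio, 2015), and Vitushkin and Henkin (1967) proved related obstructions for linear superpositions. The final step of intersecting parent sets follows Lachapelle et al. (2022) and Zheng et al. (2022).

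Both structural assumptions are necessary, and so is a lower bound on $k$.

**Theorem 3.2.** *In each case below, there is an estimated model with $n$ sources and row orders at most $d_1,\dots,d_m$ that has the stated defect.*

*(a) If $g$ is $d$-separated and $I_j\ne\{j\}$, it does not recover $s_j$.*

*(b) If $g$ is $d$-separated and Assumption i fails, it fails to recover some source. This holds for almost every $f$, with $\mathcal Z$ replaced by a small neighborhood of any point in a dense set.*

*(c) If $2\le k\le\min_i d_i$, then for arbitrary $g$ and $f$ it recovers no source.*

*These models use the true families $\mathcal A_i$, provided in case (b) that every observed variable has at least two parents.*

In the setting of Thm. 3.1, Assumptions i and ii therefore characterize recovery from every open piece of the data. Weaker structural conditions can suffice when the source law is constrained, as in the Gaussian setting of Zheng et al. (2026b).

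Part (c) rules out $k\le d$ when all orders equal $d$, apart from the degenerate case of a curve. One more dimension is enough.

**Proposition 3.3.** *Let $k\ge d+1$, with $n$ arbitrary.*

*(a) Let $g$ be a random smooth map satisfying Def. 2.4(a), whose derivatives of orders $1$ to $d$ have a joint density at each point. Then $g$ is almost surely $d$-separated.*

*(b) Let any $d$ rows of $L\in\mathbb R^{n\times k}$ be linearly independent. For almost every sufficiently small polynomial map $p$ of degree at most $d$, the map $g(z)=Lz+e^{-|z|^2}p(z)$ is $d$-separated on $\mathbb R^k$. Moreover, each $s_A$ with $|A|\le d$ maps onto $\mathbb R^A$ and has connected level sets.*

When the orders are equal, the estimator needs no prior knowledge of $n$ or $d$.

**Corollary 3.4.** *Under the assumptions of Thm. 3.1, let all $d_i$ equal $d$. Among estimated models with $\hat n<m$, minimize first the largest row order and then $\hat n$. For almost every $f$, the minima are $d$ and $n$, and every minimizer recovers every source.*

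The last three results are proved in Appx. A.3–A.5.

## 4 Identifiability with sparsity regularization

Thm. 3.1 bounds each row separately, whereas Zheng and Zhang (2023) bound only the total number of edges. Its exceptional set of mixing functions also depends on $g$. This matters when the dependence is adapted to $f$, as happens when samples are selected by their observed values. Additional observed variables remove both restrictions and allow nested parent sets.

**Theorem 4.1.** *Consider a single-term model whose parent sets have size at most $d$ and are otherwise arbitrary. Assume:*

*(Redundant Structural Sparsity) For all $j\ne j'$, more than $2nd$ observed variables are children of $s_j$ but not of $s_{j'}$.*

*Then almost every $f$ has the following property. For every $k$ and every $d$-separated $g$, each estimated model with $\hat n\le n$ and $|\hat{\mathcal F}|\le|\mathcal F|$ has $\hat n=n$ and recovers every source.*

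The proof is in Appx. A.6. It does not exclude cancellations in advance. Instead, it shows that at most $2n$ rows can become sparser than the truth, which is too few to pay for entangling two sources.

### 4.1 Results outside the data manifold

The decoder is fitted only on a set of dimension at most $k$. It is nevertheless determined on

$$\Omega=\{s\in\mathbb R^n:\ s_{\mathcal F_i}\in g_{\mathcal F_i}(\mathcal Z)\text{ for all }i\}.$$

This set contains $g(\mathcal Z)$, and it is open by Def. 2.4(a).

**Theorem 4.2.** *Consider a single-term model and an estimated model as in Thm. 4.1, or as in Thm. 3.1 with $|\hat{\mathcal F}_i|\le d_i$ for all $i$. Assume:*

*i. $\mathcal Z$ and the level sets of each source in $\mathcal Z$ are connected.*

*ii. $\hat f$ is defined on all of $\mathbb R^{\hat n}$.*

*Then, for almost every $f$ and after one relabeling of the estimated sources, $\hat{\mathcal F}=\mathcal F$ and $\hat s_j=h_j(s_j)$ on all of $\mathcal Z$, where each $h_j$ is a diffeomorphism between intervals. Moreover,*

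$$\hat f\big(h_1(s_1),\dots,h_n(s_n)\big)=f(s)\qquad\text{for all }s\in\Omega .$$

The proof is in Appx. A.7. Thus the data determine the effect of changing one source alone, even if that source never changes alone in the data. Extrapolation from marginal supports was shown by Wiedemer et al. (2023) with observed latents, and by Lachapelle et al. (2023) with a full-dimensional support. Here the latents are hidden and their support may have arbitrarily large codimension.

## 5 Examples

The following examples are consequences of the theorems. We report no experiments.

**A thousand sources from three-dimensional data.** Place $n=1000$ sources on a cycle with one chord. For each edge $\{j,j'\}$, observe $f_{jj'}(s_j,s_{j'})$, so that $d=2$ and $m=1001$. Structural Sparsity holds because every degree is at least two. A proper nonempty vertex set $U$ also has an edge leaving it, so it meets more than $|U|$ edges. The full vertex set meets $n+1$.

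Take $g$ from Prop. 3.3(b) with $k=3$. For almost every $f$, the data identify the graph, all $1000$ sources, and the mixing function on $\Omega=\mathbb R^{1000}$. By Thm. 3.2, recovery fails for $k=2$, and it fails locally if any observed variable is removed.

**Separation cannot be omitted.** Keep this graph and $k=3$, but let $g$ be linear with any three rows independent. Take consecutive sources $s_1,\dots,s_5$, with the chord avoiding the middle three. Let the linear forms $u$ and $v$ span $N_{12}\cap N_{34}$ and $N_{23}\cap N_{45}$. The planes $N_{12},N_{23},N_{34},N_{45}$ have bases $(s_1,u)$, $(s_3,v)$, $(s_3,u)$ and $(s_5,v)$. Replacing $s_2,s_4$ by $u,v$ gives an equally sparse model that does not recover $s_2$. So the nonlinearity of the dependence is essential in the first example.

**Additive decoders.** Let $x_i=\sum_j f_{ij}(s_j)$, whose Jacobian is dense. Thm. 3.1 applies if $m\ge n+1$, the sources have nonzero differentials, and no source is locally a function of another. A two-dimensional surface can therefore identify any number of sources.

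**Random structures.** Let each observed variable choose $d\le n/2$ parents uniformly and independently. It chooses $j$ but not $j'$ with probability at least $d/(2n)$. For $m\ge8n^2$, Chernoff's inequality gives the assumption of Thm. 4.1 with probability at least $1-n^2e^{-nd/2}$.

## 6 Conclusion

The number of identifiable sources is not limited by the intrinsic dimension of the data. That dimension only has to exceed the number of sources that act together. Our results concern exact, noiseless, smooth models and almost every mixing function. Finite-sample rates, efficient algorithms, and an exact criterion for nested parent sets remain open.

# Appendix

## A Proofs

Write $J=J_f\circ g$ and $\hat J=J_{\hat f}\circ\hat g$. To *shrink* an open set $V$ means to replace it by a nonempty open subset. Recovery follows if it can be established after shrinking an arbitrary nonempty open $V\subseteq\mathcal Z$.

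Finitely many continuous matrix functions have constant ranks after shrinking. For a smooth matrix function of constant rank, a null vector at one point extends to a smooth field of null vectors, by orthogonal projection.

We always begin by shrinking $V$ so that $\dim(N_A+\hat N_B)$ is constant for all $A\subseteq[n]$ and $B\subseteq[\hat n]$. Each inclusion $N_A\subseteq\hat N_B$ then holds either everywhere or nowhere on $V$.

### A.1 Auxiliary lemmas

By the *coefficients of $f$ at $s$* we mean the Taylor coefficients of positive order of all the $f_{i,A}$ at $s_A$. Property (G2) below is a one-point version of the genericity condition of Le Gal (2010).

**Lemma A.1.** *Almost every $f$ has the following properties. Only the first involves $g$.*

*(G1) For each rational $z_0\in\mathcal Z$, the coefficients of $f$ at $g(z_0)$ are algebraically independent over the field generated by the Taylor coefficients of $g$ at $z_0$.*

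*(G2) For each $s\in\mathbb R^n$ there is $r_0$ such that the coefficients of $f$ at $s$ of order above $r_0$ are algebraically independent over the field generated by those of order at most $r_0$.*

*(G3) No two distinct univariate terms of $f$ have a common critical point.*

*Proof.* Property (G1) excludes countably many nontrivial polynomial equations, each of probability zero.

For the others, let $Y:\mathbb R^q\to\mathbb R^N$ be a random $C^1$ map whose values have locally uniformly bounded densities. We claim that $Y$ almost surely misses any fixed submanifold $W$ of codimension greater than $q$. By countable additivity, we may restrict to a cube, a compact piece of $W$, and the event that $Y$ has Lipschitz constant at most $L$ on the cube. If $Y$ meets this piece, one of $O(\varepsilon^{-q})$ grid points is mapped within $L\varepsilon$ of it. This has probability $O(\varepsilon^{-q}\varepsilon^{q+1})$, which tends to zero. The case $q=1$, $N=2$ gives (G3).

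Now let $Y_r(s)\in\mathbb R^{N_r}$ list the coefficients of order at most $r$, and put

$$\delta_r(s)=N_r-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(Y_r(s)).$$

If $\delta_r(s)>n$, then $Y_r(s)$ lies in a real algebraic set defined over $\mathbb Q$ of codimension greater than $n$. There are countably many such sets, and each is a finite union of submanifolds. So almost surely $\delta_r(s)\le n$ for all $r$ and $s$. For fixed $s$, the sequence $\delta_r(s)$ is nondecreasing, hence constant from some $r_0$ on. This is (G2). ∎

**Lemma A.2.** *For finitely many indices $\nu$, let $c_\nu$ be a smooth function, $u_\nu$ a smooth map, and $X_\nu$ a smooth vector field on $V$, with $X_\nu u_\nu=0$. After shrinking $V$, there is a linear differential operator $Q$ such that*

$$Q\big(c_\nu\cdot\psi(u_\nu)\big)=0\qquad\text{for all }\nu\text{ and all smooth }\psi .$$

*Its principal symbol is $\xi\mapsto\prod_\nu\xi(X_\nu)^{\rho_\nu}$ for some integers $\rho_\nu\ge0$.*

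*Proof.* Start from the identity and treat one index at a time. Suppose $Q'$ handles the indices before $\nu$. By the chain and product rules,

$$Q'\big(c_\nu\psi(u_\nu)\big)=\sum_\alpha b_\alpha\cdot(\partial^\alpha\psi)(u_\nu),$$

where $b=(b_\alpha)$ is a finite vector of smooth functions that does not depend on $\psi$.

Let $\rho\ge0$ be the largest integer such that $b,X_\nu b,\dots,X_\nu^{\rho-1}b$ are linearly independent at some point. Near that point, $X_\nu^\rho b=\sum_{p<\rho}a_pX_\nu^pb$ with smooth functions $a_p$. Since $X_\nu$ annihilates each $(\partial^\alpha\psi)(u_\nu)$, the operator

$$\Big(X_\nu^\rho-\sum_{p<\rho}a_pX_\nu^p\Big)Q'$$

handles $\nu$ as well. Principal symbols multiply under composition. ∎

The next lemma is the main step.

**Lemma A.3.** *Suppose that $x_l=\sum_{B\in\mathcal B_l}\hat f_{l,B}(\hat s_B)$ on $V$ for every $l$, with all maps smooth. Let $\lambda:V\to\mathbb R^m$ be smooth, with $\lambda^\top\hat J=0$ and $\lambda_i\not\equiv0$. Assume either (G1), or both (G2) and $\lambda^\top J=0$. Then for each $A\in\mathcal A_i$ there are a row $l$ with $\lambda_l\not\equiv0$ and a set $B\in\mathcal B_l$ such that $N_A\subseteq\hat N_B$.*

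*Proof.* Suppose that this fails for some $A$. Shrink $V$ so that $\lambda_i$ has no zeros.

*Step 1: an annihilating operator.* Consider a pair $(l,B)$ with $\lambda_l\not\equiv0$ and $B\in\mathcal B_l$. Since $N_A\not\subseteq\hat N_B$, after shrinking there is a vector field $X_{l,B}$ with $X_{l,B}\hat s_B=0$ and $X_{l,B}s_A$ nowhere zero. After a further shrinking, Lemma A.2 gives an operator $Q$ that annihilates all functions $\lambda_l\psi(\hat s_B)$.

Fix a rational point $z_0\in V$. Choose a nonzero covector $\xi=\sum_{j\in A}a_j\,ds_j(z_0)$ that vanishes on none of the $X_{l,B}(z_0)$. This only requires $a$ to avoid finitely many proper subspaces. The principal symbol of $Q$ is then nonzero at $\xi$.

Compose $Q$ on the left with a power of a vector field on which $\xi$ is nonzero. This preserves both properties of $Q$, and lets us assume that its order $r$ is positive. Under (G2), we also take $r>r_0$, where $r_0$ belongs to the point $g(z_0)$.

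*Step 2: a derivation.* Expand in $y=z-z_0$. Let $\sigma,\tau,F_{l,A'},\hat F_{l,B}$ be the Taylor series of $s,\hat s,f_{l,A'},\hat f_{l,B}$ at the corresponding points, with constant terms removed. As formal power series,

$$\sum_{A'\in\mathcal A_l}F_{l,A'}(\sigma_{A'})=\sum_{B\in\mathcal B_l}\hat F_{l,B}(\tau_B). \tag{4}$$

A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(uv)=uDv+vDu$. Given a subfield and a set that is algebraically independent over it, there is a derivation that vanishes on the subfield and takes any prescribed values on the set. Indeed, one extends the set to a transcendence basis, and derivations extend to algebraic extensions in characteristic zero (Lang, 2002, Ch. VIII, §5).

Write $F^D$ for the result of applying $D$ to every coefficient of a series $F$. By (G1), or by (G2) and $r>r_0$, we can choose $D$ so that

$$F_{i,A}^D(u)=(a\cdot u)^r,\qquad F_{l,A'}^D=0\ \text{ for }(l,A')\ne(i,A).$$

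Under (G1), we also arrange $\sigma^D=0$.

The product rule gives $(F(\sigma))^D=F^D(\sigma)+\sum_j(\partial_jF)(\sigma)\,\sigma_j^D$ for monomials $F$. The same identity holds for all series, since each coefficient of $F(\sigma)$ is a finite sum. Applying $D$ to (4) therefore yields

$$\mathbf 1_{\{l=i\}}(a\cdot\sigma_A)^r+(J\sigma^D)_l=\sum_{B\in\mathcal B_l}\hat F_{l,B}^D(\tau_B)+(\hat J\tau^D)_l,$$

where smooth functions stand for their Taylor series. Multiply by $\lambda_l$ and sum over $l$. The term with $\hat J$ vanishes. So does the term with $J$, because $\sigma^D=0$ or $\lambda^\top J=0$. Hence

$$\lambda_i\,(a\cdot\sigma_A)^r=\sum_l\sum_{B\in\mathcal B_l}\lambda_l\,\hat F_{l,B}^D(\tau_B). \tag{5}$$

*Step 3: the contradiction.* Apply $Q$ to (5) and evaluate at $y=0$. Only terms of degree at most $r$ matter, so each $\hat F_{l,B}^D$ may be truncated to a polynomial. The right side gives zero by Step 1. The left side has leading term $\lambda_i(z_0)(\xi\cdot y)^r$. It gives $r!\,\lambda_i(z_0)$ times the principal symbol at $\xi$, which is nonzero. ∎

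Call $A\in\mathcal A$ *matched* on $V$ if $N_A=\hat N_B$ for some $B$ with $|B|=|A|$. Fix such a set $B(A)$. The maps $s_A$ and $\hat s_{B(A)}$ are submersions with the same kernel. After shrinking, $\hat s_{B(A)}=H_A(s_A)$ for a diffeomorphism $H_A$.

**Lemma A.4.** *Let $g$ be $d$-separated.*

*(a) There is an $\hat n\times n$ matrix function $M$ on $V$ such that, for each matched $A$, the rows $B(A)$ equal $J_{H_A}(s_A)$ in the columns $A$ and vanish in all other columns.*

*(b) Suppose that $\hat n\le n$ and the matched sets cover $[n]$. Then $\hat n=n$, and $s_I$ is recovered on $V$ for every nonempty intersection $I$ of matched sets.*

*Proof.* (a) For $a\in B(A)$, expand $d\hat s_a$ in the basis $(ds_j)_{j\in A}$, and use the coefficients as row $a$. If also $a\in B(A')$, then separation gives $d\hat s_a\in N_{A\cap A'}$. By uniqueness of expansions, $A$ and $A'$ define the same row. Set all remaining rows to zero.

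(b) At each point, the rows $B(A)$ span the coordinate subspace $\mathbb R^n_A$. Since the matched sets cover $[n]$, the matrix $M$ has rank $n$. Thus $\hat n=n$ and the rows of $M$ form a basis.

Spans of subsets of a basis intersect in the span of their common members. So if $I=\bigcap_\nu A_\nu$ and $B=\bigcap_\nu B(A_\nu)$, the rows $B$ form a basis of $\mathbb R^n_I$. Hence $|B|=|I|$ and $\hat N_B=N_I$. It follows that $\hat s_B$ is locally a diffeomorphic image of $s_I$. ∎

### A.2 Proof of Theorem 3.1

Assume (G1). At a rational point, the entries $J_{ij}$ with $j\in\mathcal F_i$ are sums over disjoint nonempty sets of coefficients, so they are algebraically independent. By Assumption i and Hall's theorem, the sources can be assigned distinct children even after any one row is deleted. The corresponding minor is a nonzero polynomial in these entries. We may therefore shrink $V$ so that

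$$J\text{ with any one row deleted has rank }n\text{ on }V. \tag{6}$$

Call row $i$ *good* if every $A\in\mathcal A_i$ is matched, and *bad* otherwise. Let $G$ and $C$ be the sets of good and bad rows. We show that $C$ is empty.

*Step 1: rewriting the good rows.* Define a decoder $\tilde f$ by keeping the bad rows of $\hat f$ and setting

$$\tilde f_i(t)=\sum_{A\in\mathcal A_i}f_{i,A}\big(H_A^{-1}(t_{B(A)})\big),\qquad i\in G.$$

Then $\tilde f(\hat s)=x$ on $V$. Put $\tilde J=J_{\tilde f}\circ\hat g$, and shrink $V$ so that it has constant rank. The chain rule and Lemma A.4(a) give

$$\tilde J_{G,:}\,M=J_{G,:}. \tag{7}$$

*Step 2: left null vectors of $\tilde J$ vanish on bad rows.* Suppose otherwise. Then there is a smooth $\lambda$ with $\lambda^\top\tilde J=0$ and $\lambda_i\not\equiv0$ for some bad row $i$. Among such rows, choose $i$ with $d_i$ largest, and choose an unmatched $A\in\mathcal A_i$.

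Lemma A.3, applied to $\tilde f$, gives a row $l$ with $\lambda_l\not\equiv0$ and a term of $\tilde f_l$ with index set $B$ such that $N_A\subseteq\hat N_B$.

- If $l$ is bad, then $|B|\le d_l\le d_i=\dim N_A$. So $A$ is matched.
- If $l$ is good, then $\hat N_B=N_{A'}$ for a matched $A'\in\mathcal A$. By (3), $A\subseteq A'$. Non-containment gives $A=A'$, so $A$ is matched.

Both cases contradict the choice of $A$.

*Step 3: counting ranks.* Suppose $C\ne\emptyset$. By Step 2, (7) and (6),

$$\hat n\ \ge\ \operatorname{rank}\tilde J=|C|+\operatorname{rank}\tilde J_{G,:}\ \ge\ |C|+\operatorname{rank}J_{G,:}\ \ge\ |C|+n-(|C|-1)=n+1 .$$

This contradicts $\hat n\le n$. So every member of $\mathcal A$ is matched, and Lemma A.4(b) gives $\hat n=n$ and the recovery of each $s_{I_j}$. Under Assumption ii, these blocks are the individual sources. ∎

### A.3 Proof of Theorem 3.2

(a) Take $j'\in I_j\setminus\{j\}$. Put $\hat s_j=s_j+s_{j'}$ and keep the other sources. Every term containing $j$ also contains $j'$, so substituting $s_j=\hat s_j-\hat s_{j'}$ preserves the families $\mathcal A_i$. Here $d\ge2$, so the differentials of the sources are pairwise independent. No $d\hat s_a$ is parallel to $ds_j$.

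(b) Take a minimal nonempty set $U$ with at most $|U|$ children, and let $R$ be its set of children. Every source has a child, and each proper nonempty subset of $U$ has more children than members. Hence $|R|=|U|$ and Hall's condition holds. By (G1), $J_{R,U}$ is invertible at rational points.

Choose a rational $z_0$ at which the differentials of the sources are pairwise independent. Such points are dense by (3). Choose $j\in U$ and $i\in R$ with $c=(J_{R,U}(z_0)^{-1})_{ji}\ne0$. Choose $j'\ne j$, taking a parent of $x_i$ if possible, and set

$$\hat f(t)=f(t)+\varepsilon\big(t_{j'}-s_{j'}(z_0)\big)e_i .$$

The new term has order one. It can be absorbed into an existing term if $j'\in\mathcal F_i$.

Keep the sources outside $U$. By the implicit function theorem, solve $\hat f_R(\hat s)=x_R$ for $\hat s_U$ near $(z,\varepsilon)=(z_0,0)$. The other rows do not involve $U$, so this is an estimated model. Differentiating in $\varepsilon$ gives

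$$\partial_\varepsilon\hat s_j\big|_{\varepsilon=0}=-(J_{R,U}^{-1})_{ji}\big(s_{j'}-s_{j'}(z_0)\big).$$

At $z_0$ we thus have $d\hat s_j=ds_j-\varepsilon c\,ds_{j'}+O(\varepsilon^2)$, and $d\hat s_a=ds_a+O(\varepsilon)$ for $a\ne j$. For small $\varepsilon\ne0$, none of these is parallel to $ds_j$. The same holds near $z_0$.

(c) Choose $z_0$ near which each $ds_j$ is either identically zero or nowhere zero. Choose $L\in\mathbb R^{n\times k}$ with all $k\times k$ minors nonzero and no row parallel to a nonzero $ds_j(z_0)$. Put $\hat s=Lz$. For each $i$, choose $A\in\mathcal A_i$ and a left inverse $L_A^+$ of $L_{A,:}$, and set $\hat f_i(t)=f_i(g(L_A^+t_A))$. This is an estimated model, and it recovers no source near $z_0$. ∎

### A.4 Proof of Proposition 3.3

(a) Fix $A$ and $B$. Def. 2.4(b) is trivial if one contains the other. Otherwise put $c=|A\cap B|$ and $e=d-c\ge1$. Center the coordinates at a rational point, and write them as

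$$(y,u,v,\zeta)\in\mathbb R^c\times\mathbb R\times\mathbb R^e\times\mathbb R^{k-d-1}.$$

Let $\Pi_A$ and $\Pi_B$ be the orthogonal projections onto $\ker ds_A$ and $\ker ds_B$. Define

$$X=\Pi_A\partial_u,\qquad Y_0=\Pi_B\sum_{a=1}^eu^{a-1}\partial_{v_a},\qquad Y_{p+1}=[X,Y_p].$$

Consider the $k-c$ vector fields $X$, $Y_0,\dots,Y_{e-1}$ and $\Pi_A\partial_{\zeta_b}$. Their Gram determinant at the origin is a rational function of the derivatives of $g$ of orders $1$ to $d$.

This rational function is not identically zero. To see this, take $s_{A\cap B}=y$. Take the sources in $A\setminus B$ to be distinct members of $v_1,\dots,v_e$, and those in $B\setminus A$ to be distinct members of

$$u,\quad v_2-uv_1,\quad\dots,\quad v_e-u^{e-1}v_1 .$$

The projections then fix the fields to which they are applied, and $Y_p(0)=p!\,\partial_{v_{p+1}}$. So the fields are independent at the origin.

Almost surely, therefore, the fields built at each rational point are independent near that point. They annihilate $s_{A\cap B}$, so they span $\ker ds_{A\cap B}$ there. They also annihilate any $w$ with $dw\in N_A\cap N_B$ throughout its domain. Thus $dw\in N_{A\cap B}$ on a dense set. By continuity and Def. 2.4(a), this holds on the whole domain of $w$.

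(b) Complete $L_{A,:}$ to an invertible $k\times k$ matrix by adding rows $L'$. For small $p$, the map $z\mapsto(s_A,L'z)$ differs from this linear isomorphism by a map with uniformly small derivative. It is therefore a diffeomorphism of $\mathbb R^k$. This gives Def. 2.4(a), surjectivity, and connected level sets.

At each point, the derivatives of $e^{-|z|^2}p$ up to order $d$ are a surjective linear function of $p$. Part (a) therefore applies. ∎

### A.5 Proof of Corollary 3.4

Assumption i gives $n<m$, so the true model is admissible. If $\hat n<m$, then after shrinking there is a nonzero smooth $\lambda$ with $\lambda^\top\hat J=0$. Lemma A.3 gives $N_A\subseteq\hat N_B$ for some $A\in\mathcal A$ and the index set $B$ of some term of $\hat f$. Hence $|B|\ge d$, and the least order is $d$. The remaining claims follow from Thm. 3.1. ∎

### A.6 Proof of Theorem 4.1

Assume (G2), which does not involve $g$. Shrink $V$ so that each $\hat f_i$ is a function of the coordinates $\hat{\mathcal F}_i$ near $\hat g(V)$. Shrink again so that every set of rows of $K=[\,J\ \ \hat J\,]$ has constant rank. Define

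$$W=\{i:|\hat{\mathcal F}_i|>d_i\},\qquad T=\{i:|\hat{\mathcal F}_i|<d_i\},\qquad U=\{i\notin W:\mathcal F_i\text{ is unmatched}\}.$$

Suppose that the rows of $K$ in $U$ are dependent. Take a nonzero smooth $\lambda$, supported on $U$, with $\lambda^\top K=0$. Among the rows with $\lambda_i\not\equiv0$, choose $i$ with $d_i$ largest. Lemma A.3 gives $l\in U$ with $\lambda_l\not\equiv0$ and $N_{\mathcal F_i}\subseteq\hat N_{\hat{\mathcal F}_l}$. Then

$$d_i\le|\hat{\mathcal F}_l|\le d_l\le d_i .$$

So $\mathcal F_i$ is matched, a contradiction. The same argument applies to $T$, where the middle inequality is strict and the chain itself is impossible. Since $K$ has at most $2n$ columns, $|U|\le2n$ and $|T|\le2n$.

By (G2) and Def. 2.4(a), no $x_i$ is constant on $V$, so $|\hat{\mathcal F}_i|\ge1$. Each row in $T$ thus saves at most $d-1$ edges, and each row in $W$ costs at least one. The bound $|\hat{\mathcal F}|\le|\mathcal F|$ gives $|W|\le2n(d-1)$, and hence $|U\cup W|\le2nd$.

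All other rows have matched parent sets. By Redundant Structural Sparsity, for all $j\ne j'$ some matched set contains $j$ but not $j'$. So the matched sets cover $[n]$, and each singleton is an intersection of them. Lemma A.4(b) completes the proof. ∎

### A.7 Proof of Theorem 4.2

*The support.* Near each point of a dense open set, all sources are recovered. By (3), distinct sources are recovered by distinct estimated sources. This defines a local permutation $\pi$ such that $\hat s_{\pi(j)}$ is an invertible function of $s_j$.

Put $B_i=\pi^{-1}(\hat{\mathcal F}_i)$, so that $dx_i\in N_{B_i}\cap N_{\mathcal F_i}$. If $|B_i|\le d$, separation gives $dx_i\in N_{B_i\cap\mathcal F_i}$. By (G2), no $\partial_jf_i$ with $j\in\mathcal F_i$ vanishes on an open set. Since $s_{\mathcal F_i}$ is a submersion, it follows that $\mathcal F_i\subseteq B_i$.

Thus $|B_i|\ge d_i$ in every case, with equality only if $B_i=\mathcal F_i$. Either sparsity bound forces equality for all $i$. By Structural Sparsity, the columns of $\mathcal F$ are distinct, so $\pi$ is determined by $\mathcal F$ and $\hat{\mathcal F}$. It is therefore the same everywhere, and we relabel it to the identity.

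*The sources and the decoder.* We have $d\hat s_j\wedge ds_j=0$ on a dense set, hence on $\mathcal Z$. So $\hat s_j$ is constant on the connected level sets of the submersion $s_j$. This gives $\hat s_j=h_j(s_j)$, with $h_j$ smooth on the interval $g_j(\mathcal Z)$.

The functions $f_i(s)$ and $\hat f_i(h_1(s_1),\dots,h_n(s_n))$ depend only on $s_{\mathcal F_i}$, and they agree on $g(\mathcal Z)$. They therefore agree whenever $s_{\mathcal F_i}$ lies in the open set $g_{\mathcal F_i}(\mathcal Z)$. This proves the identity on $\Omega$.

*Invertibility.* Suppose that $h_j'(c)=0$. By the chain rule, for every child $x_i$ of $s_j$, the derivative $\partial_jf_i$ vanishes on the nonempty set $g_{\mathcal F_i}(\mathcal Z)\cap\{s_j=c\}$.

If some child has another parent $j'$, then $\partial_{j'}^p\partial_jf_i=0$ at a point for all $p\ge0$, contradicting (G2). Otherwise all children of $s_j$ are univariate. There are at least two under either set of assumptions, and they share the critical point $c$, contradicting (G3).

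Hence $h_j'$ has no zeros, and $h_j$ is a diffeomorphism onto its image. ∎
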